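# The Smallest Ensembles for Exact Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Rejection Sampling extracts an exact draw of $T$ latent states from $T$ independent ensembles of $N$ proposals, with $N$ growing linearly in $T$. We ask how small $N$ can be if its selection and acceptance steps are replaced by any procedure that remains exact for all proposal distributions. For a positive continuous transition density on a compact space, we show that there is a sharp threshold at $N=\log T/\log(1/\rho)$, where $\rho$ is determined by the complex zeros of the normalizing constant. Above the threshold, a suitable procedure accepts with probability tending to one. Below it, the worst-case acceptance probability of every procedure vanishes, at an optimal stretched-exponential rate that we identify. We also characterize all exact procedures and evaluate the threshold for a two-state hidden Markov model.

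**Keywords:** Exact simulation; Hidden Markov models; Interruptible sampling; Lee–Yang zeros; Rejection sampling; Sharp thresholds.

## 1 Introduction

The acceptance probability of rejection sampling (RS) for a sequence of $T$ latent states usually decays exponentially in $T$. Deligiannidis, Doucet and Rubenthaler [4] overcome this with Ensemble Rejection Sampling (ERS), which builds on the embedded hidden Markov models of Neal [14]. ERS draws $N$ proposals at each time and selects one of the $N^T$ paths through the resulting grid. It then accepts the path using a bound computed from the unselected proposals. When the weights are bounded above and below, $N\propto T$ keeps the acceptance probability away from zero.

Once the weights are fixed, ERS uses the proposal distributions only through the samples, and its output is exact conditionally on acceptance. We call any procedure with these two properties an *exact rule*. Any algorithm with the same access to the proposals that is interruptible in the sense of Fill [6] becomes an exact rule when limited to $N$ samples per time. We are interested here in the smallest $N$ for which some exact rule is likely to succeed.

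We show that the answer is
$$N\sim\frac{\log T}{\log(1/\rho)}.$$
To define $\rho$, one replaces the proposal distributions by complex measures and asks how close to positive these can be while making the normalizing constant vanish. These are the Lee–Yang zeros of the model [19]. The lower bound comes from showing that every exact rule has the leave-one-out form of ERS. For the upper bound, we convert the absence of zeros into a sampler for short segments, and then join exact segments into exact paths.

Other exact samplers for state-space models include the regenerative scheme of [8], of cost $O(T^2)$, and the rejection sampler of [3] for scalar log-concave models, which uses of order $\sqrt T$ deterministic nodes per time. Finite spin systems with decaying correlations can be sampled exactly in linear expected time [1, 5, 9], which makes a logarithmic ensemble size plausible. None of these works bounds the ensemble size from below or identifies a constant.

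Exact rules are also related to Bernoulli factories. Mossel and Peres [12] connect simulation from blocks of coin flips to rational functions, and Nacu and Peres [13] connect exponential tails to analyticity. In [10], zero-free regions are deduced from the percolation analysis of Markov chains. To our knowledge, the zeros have not previously been shown to give the exact threshold of a sampling problem as its dimension grows. Obtaining estimates that are uniform in the dimension is the main difficulty below.

Section 2 treats a single state, where everything is explicit. Section 3 states and proves the threshold for state sequences. Section 4 examines the constant in three examples.

## 2 Exact Rules: Static Case

### 2.1 Set-up and algorithm

Throughout, $\mathcal X$ is a compact metric space with at least two points. Let $w:\mathcal X\to(0,\infty)$ be continuous, with minimum $\underline w$ and maximum $\overline w$. A proposal distribution $q$ defines the target
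$$\pi_q(dx)=\frac{w(x)q(dx)}{Z(q)},\qquad Z(q)=\int w\,dq .$$

A *rule of size $N$* is a Markov kernel that, given $N$ points, either outputs a point or rejects. It may depend on $w$ but not on $q$. It is *exact* if, for every $q$ and for i.i.d. inputs of law $q$, the law of the output restricted to $\mathcal X$ is $p(q)\pi_q$. The number $p(q)$ is the average acceptance probability.

Set
$$c=\frac{2}{\overline w+\underline w},\qquad \rho=\frac{\overline w-\underline w}{\overline w+\underline w}.$$

> **Algorithm 1. Over-relaxed rejection sampling**
>
> 1. Sample $X^1,\dots,X^N$ independently from $q$.
> 2. For each $i$, compute
> $$P_i=\frac{w(X^i)}{1+\rho^N}\int_0^c\prod_{j\ne i}\bigl(1-s\,w(X^j)\bigr)\,ds .$$
> 3. Output $X^i$ with probability $P_i$. Reject with probability $1-\sum_iP_i$.

With upper limit $1/\overline w$ and no factor $1+\rho^N$, this formula describes $N$ trials of RS run in a random order. The same selection probabilities arise in the permute-and-flip mechanism [11]. Algorithm 1 integrates further, into a range where individual factors can be negative.

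### 2.2 Proof of correctness and optimality

**Proposition 1.** *Algorithm 1 is an exact rule, and $1-p(q)\le 2\rho^N$ for all $q$. Every exact rule of size $N$ has $1-p(q)\ge\rho^N$ for some $q$.*

*Proof.* The integral is affine in each $w(X^j)$, and these values lie in $[0,2/c]$. Its minimum over that cube is attained at a vertex, where it equals $c\int_0^1(1-2s)^n\,ds\ge0$ for some $n$. Thus $P_i\geq0$.

Differentiating $\prod_j(1-sw(X^j))$ in $s$ shows that
$$\sum_iP_i=\frac{1-\prod_j(1-cw(X^j))}{1+\rho^N}.$$
This lies in $[1-2\rho^N,1]$ because $|1-cw|\le\rho$. The rule is exact because the integral in $P_i$ does not involve $X^i$.

For the converse, assume $\rho>0$. Let $q$ put masses $q_0,q_1$ on a minimizer and a maximizer of $w$. The probabilities $Q_0,Q_1$ of returning these two points, and the probability $F$ of rejecting, are homogeneous polynomials of degree $N$ with non-negative coefficients. Exactness gives the polynomial identities
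$$Q_0\,\overline wq_1=Q_1\,\underline wq_0,\qquad Q_0+Q_1+F=(q_0+q_1)^N .$$
At $z=(\overline w,-\underline w)/(\overline w+\underline w)$, the first identity gives $Q_0+Q_1=0$, so the second gives $F(z)=\rho^N$. Therefore $F(|z_0|,|z_1|)\ge\rho^N$. ∎

For $\overline w/\underline w=10$ and $N=50$, the worst-case rejection probability is about $0.15$ for ERS, $5\times10^{-3}$ for $N$ trials of RS, and $9\times10^{-5}$ for Algorithm 1. The point $z$ that prevents further improvement is a zero of $Z$.

## 3 Exact Rules: Dynamic Case

### 3.1 Set-up and main result

Let $\mu$ on $\mathcal X$ and $f$ on $\mathcal X^2$ be positive and continuous. Fix $\delta>1$ with $(\max f/\min f)^2\le\delta$. For proposal distributions $q=(q_1,\dots,q_T)$, the target is
$$\pi_q(dx_{1:T})=\frac{w(x_{1:T})}{Z(q)}\prod_{t=1}^Tq_t(dx_t),\qquad w(x_{1:T})=\mu(x_1)\prod_{t=2}^Tf(x_{t-1},x_t).$$
Suppose $\mu$ and $f$ are the initial and transition densities of a state-space model, $g$ is its observation density, and $q_t\propto g(y_t\mid\cdot)$ as in [4, Section 3.3.1]. Then $\pi_q$ is the posterior distribution, and the observations enter only through $q$.

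A rule of size $N$ now receives a *grid* of independent samples $X_t^i\sim q_t$, for $t\le T$ and $i\le N$. It outputs a path or rejects. Exactness and $p(q)$ are defined as before, and we set
$$p^*(N,T)=\sup_{\text{exact rules of size }N}\ \inf_q\ p(q).$$
ERS gives $p^*(N,T)\ge e^{-O(T/N)}$ [4, Proposition 4].

Fix a state $o\in\mathcal X$. The *bridge* of length $\ell$ is the model with weight
$$b_\ell(x_{1:\ell})=f(o,x_1)f(x_1,x_2)\cdots f(x_{\ell-1},x_\ell)f(x_\ell,o).$$
For complex measures $z=(z_1,\dots,z_\ell)$, write $|z_t|$ for the variation of $z_t$ and $\|z_t\|=|z_t|(\mathcal X)$, and let
$$Z_\ell(z)=\int b_\ell\,dz_1\cdots dz_\ell,\qquad L(z)=\prod_tz_t(\mathcal X).$$
From now on,
$$\rho=\sup\bigl\{|L(z)|:\ \ell\ge1,\ \|z_t\|\le1\text{ for all }t,\ Z_\ell(z)=0\bigr\}.\tag{1}$$
Since $z_1$ and $z_\ell$ may be point masses, $\rho$ does not depend on the states at which the two ends are pinned.

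**Theorem 2.** *We have $\rho<1$. Let $\beta^*=1/\log(1/\rho)$, with $\beta^*=0$ if $\rho=0$, and let $N=\lceil\beta\log T\rceil$. As $T\to\infty$:*

1. *if $\beta>\beta^*$, then $p^*(N,T)\to1$;*
2. *if $0<\beta<\beta^*$, then $p^*(N,T)=\exp\bigl(-T^{\,1-\beta/\beta^*+o(1)}\bigr)$.*

The proof occupies Sections 3.2–3.4.

### 3.2 Structure of exact rules and lower bound

The following notation and Proposition 3 apply to any positive continuous weight $w$ on $\mathcal X^T$, and in particular to bridges.

Let $\mathcal F_n$ be the space of bounded measurable complex functions of a grid of size $n$ that are invariant under permutations within each ensemble. Set $\mathcal F_0=\mathbb C$, and write $1_n\in\mathcal F_n$ for the constant one. Note that $w\in\mathcal F_1$.

For $u\in\mathcal F_n$ and $v\in\mathcal F_m$, define $u\star v\in\mathcal F_{n+m}$ as follows. Split each ensemble, uniformly and independently, into parts of sizes $n$ and $m$, and take the expectation of $u(\text{first parts})\,v(\text{second parts})$. This product is commutative and associative. It preserves non-negativity and satisfies $|u\star v|\le|u|\star|v|$.

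For $u\in\mathcal F_n$, write $u[z]=\int u\ d\bigl(\bigotimes_tz_t^{\otimes n}\bigr)$. Then
$$(u\star v)[z]=u[z]\,v[z],\qquad w[z]=Z(z),\qquad 1_n[z]=L(z)^n .$$
The estimator used by ERS is $\widehat Z=w\star1_{N-1}$. For a vector of indices $i=i_{1:T}$, let $x^i$ be the corresponding path and $x^{-i}$ the grid that remains when this path is removed.

**Proposition 3.** *Let $R\in\mathcal F_{N-1}$ satisfy $R\ge0$ and $w\star R\le1$. The rule that selects the path $x^i$ with probability*
$$N^{-T}\,w(x^i)\,R(x^{-i})\tag{2}$$
*is exact, and it accepts a given grid with probability $w\star R$. Conversely, every exact rule has this form once its input ensembles are randomly permuted.*

*Proof.* Since $X^i$ and $X^{-i}$ are independent, the output of (2) has law $Z(q)R[q]\,\pi_q$ on $\mathcal X^T$. This proves the first assertion.

Let $\Gamma$ be the kernel of an exact rule with permuted inputs. Fix a finite set $A\ni o$ with at least two points, and let every $q_t$ have support $A$. By exactness, a grid with entries in $A$ can only produce a path in $A^T$.

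The probability $Q_x$ of producing $x\in A^T$ is a polynomial in the masses $q_t(a)$. It has non-negative coefficients and is homogeneous of degree $N$ in each $q_t$. With $q^x=\prod_tq_t(x_t)$, exactness and homogeneity give the polynomial identity
$$Q_x\,w(x')\,q^{x'}=Q_{x'}\,w(x)\,q^x .$$
Choosing $x'_t\ne x_t$ for all $t$ shows that $q^x$ divides $Q_x$. The quotient $Q_x/(w(x)q^x)$ is then a polynomial with non-negative coefficients that does not depend on $x$.

Permutation-invariant functions of grids in $A$ correspond bijectively to polynomials homogeneous in each $q_t$, through $u\mapsto u[q]$. Hence there is $R\ge0$ such that $\Gamma(\cdot,\{x\})=(w\mathbf 1_{\{x\}})\star R$ for all $x\in A^T$. This is (2) on grids in $A$.

Finally take $x=(o,\dots,o)$. Let $y+x$ be the grid $y$ with this path added, and let $n_t(y)$ count the entries equal to $o$ in ensemble $t$ of $y$. Then
$$R(y)=\frac{N^T\,\Gamma(y+x,\{x\})}{w(x)\prod_t(1+n_t(y))}.$$
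This expression is bounded, measurable and independent of $A$. Every grid lies in some $A$, so the proof is complete. ∎

ERS is the case $R=1/\overline Z$, where $\overline Z\ge\widehat Z$ is its leave-one-out bound. The only additional freedom of a general rule is that $\widehat ZR\le1$ need only hold on average over the path proposed by ERS.

For $T=1$, the constraint forces $R\le N/\overline w$, so $p(q)\le NZ(q)/\overline w$. No exact rule, repeated until it accepts, therefore uses fewer proposals on average than RS. This was observed for ERS in the experiments of [4, Section 2].

**Proposition 4.** *Let $Z_\ell(z)=0$, put $z_0=z_{\ell+1}=\delta_o$, and let $c>0$. Suppose that there are $J$ disjoint intervals $\{s,\dots,s+\ell+1\}\subset\{1,\dots,T\}$ on each of which $q_{s+t}\ge c|z_t|$ for $0\le t\le\ell+1$. Then every exact rule of size $N$ satisfies*
$$p(q)\le(1-\lambda^N)^J,\qquad\lambda=c^{\ell+2}|L(z)| .$$

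*Proof.* Multiply $z_1$ by a constant of modulus one so that $L(z)\ge0$. For the $j$th interval, starting at $s$, let
$$\Phi_j=\prod_{t=0}^{\ell+1}\prod_{i=1}^Nc\,\frac{dz_t}{dq_{s+t}}(X^i_{s+t}).$$
These variables are independent, with $|\Phi_j|\le1$ and $\mathbb E\Phi_j=\lambda^N$.

By Proposition 3 we may assume that the acceptance probability given the grid is $a=w\star R$. Let $\Phi$ be a product, over a non-empty set of indices $j$, of either $\Phi_j$ or its conjugate. Then $\mathbb E[a\Phi]=Z(z')R[z']$, where $z'$ is obtained from $q$ by substituting $cz$ or its conjugate on the corresponding intervals.

Both ends of such an interval are pinned at $o$. Thus $Z(z')$ has $Z_\ell(z)$ or its conjugate as a factor, and $\mathbb E[a\Phi]=0$. Expanding the product below, and then using $a\le1$ and $1-\operatorname{Re}\Phi_j\ge0$, we obtain
$$p(q)=\mathbb E\Bigl[a\prod_j(1-\operatorname{Re}\Phi_j)\Bigr]\le\mathbb E\prod_j(1-\operatorname{Re}\Phi_j)=(1-\lambda^N)^J.\qquad∎$$

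### 3.3 Algorithms

We first show how to join exact samples on overlapping windows. Consider either $\pi_q$ or a bridge. Partition its time interval into consecutive blocks $I_1,\dots,I_K$ of lengths at least $B\ge2$, with $K\ge3$.

The $j$th *window* is $I_j\cup I_{j+1}$. Its weight contains the factors $f$ between its consecutive states. At an end shared with the whole interval, it keeps the original boundary factor. At any other end it is pinned at $o$. All windows except possibly the first and the last are thus bridges. Set
$$\theta=\Bigl(\frac{\delta-1}{\delta+1}\Bigr)^{B-1}.$$

Each inner block is covered by two sampled paths. The algorithm crosses between them an odd number of times. Exchanging parts of two independent configurations is a classical device for proving decay of correlations; see van den Berg [2].

> **Algorithm 2. Splicing**
>
> The input is a path $U^j$ on each window, $j=1,\dots,K-1$.
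>
> 1. Set $X=U^1$ on $I_1$ and $X=U^{K-1}$ on $I_K$.
> 2. For $j=2,\dots,K-1$, let $u$ and $v$ be the restrictions of $U^{j-1}$ and $U^j$ to $I_j$.
>
>    (a) For each edge $e=(t-1,t)$ within $I_j$, compute
>    $$A_e=f(u_{t-1},u_t)f(v_{t-1},v_t),\qquad C_e=f(u_{t-1},v_t)f(v_{t-1},u_t).$$
>    Set $\tau=\prod_e(A_e-C_e)/(A_e+C_e)$.
>
>    (b) Continue with probability $\dfrac{1-\theta}{1+\theta}\cdot\dfrac{1-\tau}{1+\tau}$. Otherwise reject.
>
>    (c) Mark the edges independently with probabilities $C_e/(A_e+C_e)$, conditionally on the number of marks being odd. On $I_j$, let $X$ start on $u$ and change path at each marked edge.
> 3. Output $X$.

**Proposition 5.** *For every input, Algorithm 2 rejects with probability at most $4K\theta$. If the inputs are independent exact samples of the windows, then conditionally on acceptance $X$ is an exact sample of the whole path.*

*Proof.* Since $A_e/C_e\in[1/\delta,\delta]$, we have $|\tau|\le\theta$. With $c=(1-\theta)/(1+\theta)$, the probability in (b) lies in $[c^2,1]\subset[1-4\theta,1]$.

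Consider one inner block, and write $\omega=(u,v)$ and $\Psi(\omega)=\prod_eA_e$. For a set $\xi$ of marked edges, let $S_\xi$ exchange $u_t$ and $v_t$ at the times preceded by an odd number of marks. These maps preserve $\bigotimes_t(q_t\otimes q_t)$ and compose by symmetric difference of the sets. Moreover,
$$\Psi(S_\xi\omega)=\prod_{e\in\xi}C_e\prod_{e\notin\xi}A_e .$$

Let $E(\omega)$ and $O(\omega)$ be the sums of these products over even and odd $\xi$ respectively. Then $O/E=(1-\tau)/(1+\tau)$. The probability of continuing and choosing a given odd $\xi$ is therefore $c\,\Psi(S_\xi\omega)/E(\omega)$. As $E(S_\xi\omega')=O(\omega')$ for odd $\xi$, the step transforms the density $\Psi$ into
$$\sum_{\xi\text{ odd}}\Psi(S_\xi\omega')\,\frac{c\,\Psi(\omega')}{O(\omega')}=c\,\Psi(\omega').$$

Write $\omega'=(X,V)$. The other factors of the joint input density involve $\omega$ only at the two ends of the block. For every odd $\xi$, we have $(X,V)=(u,v)$ at the left end and $(X,V)=(v,u)$ at the right end. The factors joining neighbouring blocks therefore become factors of $X$, and the two pins at $o$ become factors of $V$.

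Apply this to every inner block. The accepted density is proportional to the full weight of $X$ times a bridge weight for $V$ on each inner block. Integrating out $V$ proves the claim. ∎

To iterate this construction, we regard the proposals at each time as a stream. A *$(k,\ell)$-sampler* is a sequential procedure that consumes the same random number $\nu$ of entries from each of $\ell$ streams and returns $k$ paths. For every $q$, when the entries are independent with laws $q_t$, we require the paths to be independent exact samples of the bridge, jointly independent of $\nu$.

We shall construct samplers satisfying
$$\mathbb E\,r^\nu\le\exp(k\ell^\alpha)\quad\text{for every deterministic content of the streams},\tag{3}$$
where the expectation is over the internal randomness. Successive calls always use unread entries. Their bounds (3) thus multiply, and under any $q$ the calls are independent.

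> **Algorithm 3. Recursive $(k,\ell)$-sampler**
>
> 1. Split the interval into $100$ blocks of lengths $\lfloor\ell/100\rfloor$ or $\lceil\ell/100\rceil$.
> 2. On each odd-numbered window, call a sampler for $k$ paths twice. Then discard entries until all streams are level. Do the same for the even-numbered windows.
> 3. Apply Algorithm 2 to each of the $2k$ families of window paths.
> 4. If at least $k$ families are accepted, output the first $k$ accepted paths. Otherwise return to Step 2.

**Proposition 6.** *There is $\ell_*$, depending only on $\delta$, with the following property. Let $r>1$, $k\ge1$, $\alpha\in[1/2,3/4]$ and $\ell_0\ge\ell_*$. If $(k,\ell)$-samplers satisfying (3) exist for $\ell_0\le\ell\le60\ell_0$, then they exist for all $\ell\ge\ell_0$.*

*Proof.* We use induction and Algorithm 3. For $\ell>60\ell_0\geq600$, the windows have lengths in $[\ell/60,\ell/40]$, so samplers for them are available.

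By Proposition 5, given which families are accepted in each round, the accepted paths are independent and exact. The numbers of entries consumed by the calls are independent of all the window paths and of the randomness in Algorithm 2. The output is thus independent of $\nu$.

Let $\nu'$ be the consumption in one round. Bounding each of the two maxima in Step 2 by a sum gives
$$\mathbb E\,r^{\nu'}\le\bigl(50\,e^{2k(\ell/40)^\alpha}\bigr)^2\le H:=2500\,e^{0.64\,k\ell^\alpha}.$$
Conditionally on Step 2, the round fails with probability at most $4^k(400\theta)^k$, where $B=\lfloor\ell/100\rfloor$.

Since $\theta$ decays exponentially in $\ell$, we can choose $\ell_*$ so that $H(1600\theta)^k\le1/2$ and $2H\le\exp(k\ell^\alpha)$ for all $\ell\ge\ell_*$, uniformly in $k$ and $\alpha$. Summing over the number of rounds gives $\mathbb E\,r^\nu\le2H$. ∎

Standard RS is a $(1,\ell)$-sampler whose trials succeed with probability at least $\min b_\ell/\max b_\ell$. For some $r_0>1$ close to one, it satisfies (3) with $r=r_0$ and $\alpha=1/2$ on $[\ell_*,60\ell_*]$. Proposition 6 then provides such samplers for all $\ell\ge\ell_*$.

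Rejecting when $\nu>m$ turns these samplers into exact rules of size $m$. By Markov's inequality and Proposition 3, for all $\ell\ge\ell_*$ and $m\geq1$ there is a non-negative $R^0\in\mathcal F_{m-1}$ such that
$$0\le F^0:=1_m-b_\ell\star R^0\le e^{\sqrt\ell}\,r_0^{-m}.\tag{4}$$

For $z$ as in (1), this gives $|L(z)|^m=|F^0[z]|\le e^{\sqrt\ell}r_0^{-m}$ for every $m$. Zeros of length less than $\ell_*$ can be lengthened by appending copies of $\delta_o$. Hence
$$\rho\le1/r_0<1 .$$

### 3.4 Theoretical results

We now raise $r_0$ to any $r<1/\rho$. The first step makes the absence of zeros quantitative.

**Proposition 7.** *Let $1<r<1/\rho$. There is $C$, independent of $\ell$, such that whenever $z_t(\mathcal X)=1$ for all $t$ and $\prod_t\|z_t\|\le r$,*
$$|Z_\ell(z)|\ge e^{-C\sqrt\ell}\,Z_\ell(q),\qquad\text{where }q_t=|z_t|/\|z_t\| .$$

*Proof.* Write $n_t=\|z_t\|\ge1$ and $z_t=(1+u_t)q_t$. Then $\int u_t\,dq_t=0$ and $\int|u_t|^2dq_t=n_t^2-1$. Choose $S>1$ with $r^{S^2}<1/\rho$. For complex $s$ with $|s|\le S$, the measure $(1+su_t)q_t$ has total mass one, and by Cauchy–Schwarz
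$$\|(1+su_t)q_t\|^2\le1+S^2(n_t^2-1)\le n_t^{2S^2}.$$
By (1), the polynomial $G(s)=Z_\ell\bigl(((1+su_t)q_t)_t\bigr)/Z_\ell(q)$ has no zero in $|s|\le S$.

Under the bridge law for $q$, the conditional law of each state given the others is at most $\delta q_t$. Conditioning successively gives, on the same disc,
$$\log|G(s)|\le\sum_t\log\Bigl(1+\delta S\int|u_t|\,dq_t\Bigr)\le\delta S\sum_t\sqrt{n_t^2-1}\le M:=\delta Sr\sqrt\ell .$$
The last step uses $\sum_t(n_t^2-1)\le\prod_tn_t^2\le r^2$.

The function $M-\log|G|$ is non-negative and harmonic on the disc, and equals $M$ at the origin. By Harnack's inequality, its value at $1$ is at most $M(S+1)/(S-1)$. Therefore $\log|G(1)|\ge-2M/(S-1)$. ∎

The next result can be read as a rule with signed probabilities, in which the term of index $j$ outputs $j$ paths. The terms that output few paths are exponentially small.

**Proposition 8.** *Let $1<r<1/\rho$ and $\eta>0$. Let $\ell_0$ be sufficiently large, $m=\lceil\ell_0^{2/3}\rceil$, $\ell\in[\ell_0,60\ell_0]$ and $b=b_\ell$. For all sufficiently large $n$, there are real functions $R_j\in\mathcal F_{n-j}$ such that*
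$$1_n=\sum_{j=0}^nb^{\star j}\star R_j,\qquad\sum_{j=0}^n\max(1,r^{n-mj})\,\bigl\|b^{\star j}\star|R_j|\bigr\|_\infty\le e^{\eta n}.\tag{5}$$

*Proof.* Let $\mathcal C_n$ consist of the continuous functions in $\mathcal F_n$. For $u\in\mathcal C_n$, let $\|u\|_*$ be the infimum of the weighted sum in (5) over all decompositions $u=\sum_jb^{\star j}\star R_j$ with $R_j\in\mathcal C_{n-j}$. This is a norm, and
$$\|u\|_\infty\le\|u\|_*\le r^n\|u\|_\infty .$$
The weights $\max(1,r^{n-mj})$ are submultiplicative in $(n,j)$, so multiplying two decompositions gives $\|u\star v\|_*\le\|u\|_*\|v\|_*$. The $\ell^1$ direct sum of the spaces $\mathcal C_n$, $n\ge0$, is thus a unital commutative Banach algebra.

In such an algebra, every character (non-zero multiplicative linear functional) $\chi$ satisfies $|\chi(u)|\le\|u\|_*$, and
$$\lim_n\|u^{\star n}\|_*^{1/n}=\max_\chi|\chi(u)|;$$
see [15, Chapters 10–11]. Choose $\chi$ attaining the maximum for $u=1_1$, and let $\sigma=\chi(1_1)$. Then $|\sigma|=\lim_n\|1_n\|_*^{1/n}\ge1$. It suffices to show that $\log|\sigma|<\eta$, since we may then take real parts in a decomposition of $1_n$.

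*Identifying the character.* For $\varphi\in C(\mathcal X)$, regard $\varphi(x_t)$ as an element of $\mathcal C_1$. By the Riesz representation theorem, $\int\varphi\,dz_t=\chi(\varphi(x_t))/\sigma$ defines a complex measure $z_t$ with $z_t(\mathcal X)=1$. We have
$$\varphi_1(x_1)\star\cdots\star\varphi_\ell(x_\ell)=(\varphi_1\otimes\cdots\otimes\varphi_\ell)\star1_{\ell-1},$$
since both sides equal the product over $t$ of the average of $\varphi_t$ over ensemble $t$. Applying $\chi$ gives $\chi(\bigotimes_t\varphi_t)=\sigma\prod_t\int\varphi_t\,dz_t$.

By the Stone–Weierstrass theorem, the $n$-fold $\star$-products of such tensor products span a dense subspace of $\mathcal C_n$. Hence
$$\chi(u)=\sigma^nu[z]\qquad\text{for all }u\in\mathcal C_n.$$
Taking $u=\bigotimes_t\varphi_t$ and the supremum over $|\varphi_t|\le1$ yields $\prod_t\|z_t\|\le r/|\sigma|\le r$. Proposition 7 thus applies to $z$. Let $q$ be as in that proposition.

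*Testing the character against ERS.* Let $\widehat Z=b\star1_{m-1}$. For a grid $y$ of size $m-1$, let $\overline Z(y)=\max_x\widehat Z(y+x)$, which is continuous. Changing one entry of a grid multiplies $\widehat Z$ by at most $1+\delta/m$. Consequently,
$$e^{-\delta\ell/m}\le b\star(1/\overline Z)\le1.\tag{6}$$

For continuous $\varphi_t$ with $|\varphi_t|\le1$, put $R(y)=\overline Z(y)^{-1}\prod_{t,i}\varphi_t(y_t^i)$. The weight attached to $(n,j)=(m,1)$ is one, so (6) gives $\|b\star R\|_*\le1$. Hence
$$|\sigma|^m\,|Z_\ell(z)|\,|R[z]|\le1 .$$

Since $|dq_t/dz_t|\le1$, Lusin's theorem lets us choose $\varphi_t$ with $\varphi_tz_t$ arbitrarily close to $q_t$ in total variation. We may therefore replace $R[z]$ by $(1/\overline Z)[q]$, which by (6) is at least $e^{-\delta\ell/m}/Z_\ell(q)$. Proposition 7 now gives
$$\log|\sigma|\le\frac{C\sqrt\ell}{m}+\frac{\delta\ell}{m^2}=O(\ell_0^{-1/6}).$$
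This is less than $\eta$ when $\ell_0$ is large. ∎

We next remove the signs, using the rule (4) on a small additional fraction of the proposals.

**Proposition 9.** *For every $1<r<1/\rho$, there are $k$ and $\ell_0$ such that $(k,\ell)$-samplers satisfying (3) with $\alpha=3/4$ exist for all $\ell\ge\ell_0$.*

*Proof.* Choose $r_1\in(r,1/\rho)$ and an integer $D$ with $(D-1)\log r_0\ge4$. Choose $\eta>0$, with $1/\eta$ an integer, so small that
$$\gamma:=e^\eta\,r_1^{-(1-\eta)}\,r^{1+D\eta}<1 .$$
Next take $\ell_0\ge\ell_*$ large, and set $m=\lceil\ell_0^{2/3}\rceil$. Finally take $k$ large, and set $n=mk/\eta$. By Proposition 6, it suffices to treat the finitely many $\ell\in[\ell_0,60\ell_0]$, and one value of $k$ serves for all of them. Write $b=b_\ell$ and $W=b^{\star k}$.

Apply Proposition 8 with $r_1$, and separate the terms with $j<k$ from those with $j\ge k$. This gives
$$1_n=F+W\star R,\qquad|F|\le\varepsilon:=\bigl(e^\eta r_1^{-(1-\eta)}\bigr)^n,\qquad W\star|R|\le e^{mk}.$$

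For large $\ell_0$, the function $F^0$ in (4) is at most $r_0^{-m/2}$. Expand $(b\star R^0+F^0)^{\star Dk}$ and collect the terms with at least $k$ factors $b\star R^0$. We obtain
$$1_{Dmk}=F'+W\star R',\qquad R'\ge0,\qquad0\le F'\le2^{Dk}r_0^{-m(D-1)k/2}\le\tfrac12e^{-mk},$$
where the last inequality holds once $m\ge D+1$.

Set $n'=n+Dmk=(1+D\eta)n$, and define
$$R''=R'\star1_n+F'\star R\in\mathcal F_{n'-k}.$$
Since $F'\le e^{-mk}(1-F')=e^{-mk}\,W\star R'$, commutativity gives
$$|F'\star R|\le e^{-mk}\,R'\star W\star|R|\le R'\star1_n .$$
Thus $R''\ge0$. Moreover,
$$W\star R''=1_{n'}-F'\star F\in[1-\varepsilon/2,\,1+\varepsilon/2].$$

A grid of size $n'$ contains $\Lambda=(n'!/(n'-k)!)^\ell$ ordered lists of $k$ paths with no entry in common. Select each list with probability
$$\frac{R''(\text{remaining grid})}{\Lambda\,(1+\varepsilon/2)}\prod_{x\text{ in the list}}b(x).$$
These probabilities sum to $(W\star R'')/(1+\varepsilon/2)$, which lies in $[1-\varepsilon,1]$. As in Proposition 3, conditionally on acceptance the $k$ paths are independent and exact.

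Repeating this on fresh grids until acceptance defines a $(k,\ell)$-sampler. Since $\varepsilon r^{n'}=\gamma^n\le1/2$ for large $k$,
$$\mathbb E\,r^\nu\le\frac{r^{n'}}{1-\varepsilon r^{n'}}\le2\,r^{(D+1/\eta)mk}\le\exp(k\ell_0^{3/4}).$$
The last inequality holds for all $k$ once $\ell_0$ is large, because $m=o(\ell_0^{3/4})$. ∎

*Proof of Theorem 2.* The bound $\rho<1$ was proved after (4).

Fix $1<r<1/\rho$, and take $k,\ell_0$ from Proposition 9. Let $B=\lceil C'\log T\rceil$, with $C'$ so large that $T\theta\to0$. For large $T$, partition $\{1,\dots,T\}$ into $K$ blocks with lengths between $B$ and $2B$.

Sample the windows one after another, and let $\nu_j$ be the number of entries that window $j$ consumes from each of its streams. On an inner window, use the sampler of Proposition 9 and keep the first path, so that
$$\mathbb E\,r^{\nu_j}\le e^{k(4B)^{3/4}}=T^{o(1)}.$$
On the first and last windows, the ratio of the weight to the bridge weight is bounded above and below independently of $T$. For these two windows, use standard RS with bridge samples as proposals. By Jensen's inequality and Wald's identity, $\mathbb E\nu_j=O(B^{3/4})=o(N)$ for every window. All these bounds are uniform in $q$.

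Reject unless $\nu_{j-1}+\nu_j\le N$ for all $2\le j\le K-1$. If these inequalities hold, apply Algorithm 2. This is a rule of size $N$, since we can stop as soon as an ensemble is exhausted. The window paths are independent of one another and of $(\nu_j)_j$, so the rule is exact by Proposition 5.

The $\nu_j$ are independent, and the events $\{\nu_{j-1}+\nu_j\le N\}$ are decreasing in them. By Harris's inequality [7], the probability of their intersection is at least the product of their probabilities. By Markov's inequality, the two events involving an outer window have probability $1-o(1)$, and each of the others has probability at least $1-T^{o(1)}r^{-N}$. Algorithm 2 accepts with probability $1-o(1)$. Hence
$$-\log p^*(N,T)\le o(1)+T^{\,1-\beta\log r+o(1)}.$$
Letting $r$ increase to $1/\rho$ proves the first assertion and one half of the second.

For the other half, suppose $\rho>0$, and take a zero $z$ of some $Z_\ell$ with $\|z_t\|=1$ and $|L(z)|$ close to $\rho$. Let $q$ repeat the pattern $(\delta_o,|z_1|,\dots,|z_\ell|,\delta_o)$. Proposition 4 with $c=1$ gives
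$$-\log p^*(N,T)\ge\Bigl\lfloor\frac{T}{\ell+2}\Bigr\rfloor|L(z)|^N=T^{\,1-\beta\log(1/|L(z)|)+o(1)}.$$
Letting $|L(z)|$ tend to $\rho$ completes the proof. ∎

### 3.5 Cost and scope

Proposition 8 is non-constructive. It is used only to supply finitely many rules, whose lengths and sizes do not depend on $T$. If a call to one of these counts as a constant number of operations, the final rule has expected cost $O(NT)=O(T\log T)$. Indeed, these rules produce paths of total length at most $NT$. Each round of Algorithm 3 spends $O(k\ell)$ operations on splicing and reduces the total length of the stored paths by at least $k\ell$.

Starting the recursion from standard RS gives a fully explicit rule of the same order of cost, which accepts with probability tending to one when $\beta>1/\log r_0$. We have not optimized the constants for practical use.

The lower bound concerns rules that are exact for all proposal distributions, as ERS is. It does not restrict methods that exploit an analytic description of $q$. Theorem 2 covers the conditioned random walk of [4], but not the two examples of that paper with unbounded states.

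## 4 Examples

### 4.1 Independent states

Let $f(x,x')=h(x')$, with extreme values $\underline h$ and $\overline h$. Then $Z_\ell(z)=0$ exactly when $\int h\,dz_t=0$ for some $t$. In that case, with $c=2/(\overline h+\underline h)$,
$$|z_t(\mathcal X)|=\Bigl|\int(1-ch)\,dz_t\Bigr|\le\frac{\overline h-\underline h}{\overline h+\underline h}\,\|z_t\| .$$
The two-point measure in the proof of Proposition 1 attains this bound, so $\rho=(\overline h-\underline h)/(\overline h+\underline h)$. The threshold is reached by running Algorithm 1 separately at each time. When $\overline h/\underline h$ is large, separate runs of RS need ensembles about twice as large.

### 4.2 A two-state hidden Markov model

Let $\mathcal X=\{+1,-1\}$ and $o=+1$. Let $f(x,x)=1$ and $f(x,-x)=a\in(0,1)$, so that $\delta=a^{-2}$.

**Proposition 10.** *For this model, $\rho=(\delta-1)/(\delta+1)$. In particular, $\beta^*\sim\delta/2$ as $a\to0$.*

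*Proof.* Write $\rho_1=(1-a^2)/(1+a^2)$. The measure with masses $(-a^2,1)/(1+a^2)$ is a zero of $Z_1$, so $\rho\ge\rho_1$.

For the converse, we adapt the argument behind the parabola theorem for continued fractions [17]. For non-zero $h=(h_+,h_-)\in\mathbb C^2$, let
$$\kappa(h)=\frac{2\operatorname{Re}(h_+\overline{h_-})}{|h_+|^2+|h_-|^2},\qquad\kappa_0=\frac{2a}{1+a^2}.$$
Note that $\rho_1^2=1-\kappa_0^2$. Regarding $f$ as a matrix, direct expansion gives
$$\kappa(fh)=\frac{\kappa_0+\kappa(h)}{1+\kappa_0\kappa(h)}.\tag{7}$$

Let $z$ be a measure on $\mathcal X$ with $\|z\|=1$, let $\kappa(h)>0$, and write $zh$ for the componentwise product. We claim that
$$-\kappa(h)\,\kappa(zh)\le1-|z(\mathcal X)|^2.\tag{8}$$
This is clear if $z$ has a zero component. Otherwise, write $h_-/h_+=e^{\xi+i\phi}$ and $(zh)_-/(zh)_+=-e^{\xi'+i\phi'}$. The claim becomes
$$\frac{\cos\phi\cos\phi'}{\cosh\xi\cosh\xi'}\le\frac{1+\cos(\phi-\phi')}{1+\cosh(\xi-\xi')},$$
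which follows from the product formulas for $\cos$ and $\cosh$.

Now suppose that $\|z_t\|=1$ for $t\le\ell$ and $|L(z)|>\rho_1$. Let $h_1=(1,a)$ and $h_{t+1}=f(z_th_t)$, so that $Z_\ell(z)$ is the first component of $h_{\ell+1}$. Define
$$s_t=1-|z_t(\mathcal X)|^2,\qquad e_t=1-\frac{\rho_1^2}{\prod_{i<t}(1-s_i)}.$$
Then $\kappa_0^2=e_1\ge\dots\ge e_{\ell+1}>0$ and $e_{t+1}=(e_t-s_t)/(1-s_t)$. In particular $s_t<e_t$.

We show by induction that $\kappa_0\kappa(h_t)\ge e_t$, which is an equality for $t=1$. By (8), $\kappa(z_th_t)\ge-\kappa_0s_t/e_t$. The right-hand side of (7) is increasing in $\kappa(h)$, so
$$\kappa_0\kappa(h_{t+1})\ge\frac{\kappa_0^2(e_t-s_t)}{e_t-\kappa_0^2s_t}\ge\frac{e_t-s_t}{1-s_t}=e_{t+1}.$$
Thus $\kappa(h_{\ell+1})>0$, and $Z_\ell(z)\ne0$. ∎

In this model the threshold also holds for typical data. Suppose the states are observed in independent Gaussian noise, and $q_t\propto g(Y_t\mid\cdot)$. Given either value of the state, the ratio $q_t(+1)/q_t(-1)$ has full support in $(0,\infty)$.

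For each $c<1$, the hypothesis of Proposition 4 for the zero of $Z_1$ above therefore holds, almost surely, with $J$ proportional to $T$. If $\beta<\beta^*$, taking $c$ close to one shows that the acceptance probability of every exact rule tends to zero, for almost every observation sequence.

### 4.3 A model governed by long zeros

In the first two examples, the supremum (1) is attained at $\ell=1$. Zeros of length one satisfy $|L(z)|\le(\delta-1)/(\delta+1)$, and so can only account for $\beta^*\le\delta/2$. The following model shows that longer zeros are needed in general.

Let $\mathcal X=\{1,2,3\}$ and $f(1,1)=f(2,3)=f(3,2)=1$. Let all other values of $f$ equal $a$, and set $\delta=a^{-2}$.

**Proposition 11.** *For this model, $\beta^*/\delta\to\infty$ as $a\to0$.*

*Proof.* Pin the left end at state $1$ and the right end at state $2$. Give every $z_t$ the masses $(2a,1,a^2\zeta)$, where $\zeta\in\mathbb C$. Write the total weights of the paths that are in states $1,2,3$ at time $t$ as $a^tA_t$, $a^tB_t$ and $a^{t+1}C_t$. Then $(A_0,B_0,C_0)=(1,0,0)$ and
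$$A_{t+1}=2(A_t+aB_t+a^2C_t),\qquad B_{t+1}=A_t+B_t+C_t,\qquad C_{t+1}=\zeta(aA_t+B_t+a^2C_t).$$
The normalizing constant for length $\ell$ is $a^{\ell+1}B_{\ell+1}$.

At $a=0$, with $\zeta=\gamma(\gamma-1)$, the recursion gives
$$\sum_{\ell\ge0}B_{\ell+1}s^\ell=\frac1{(1-2s)(1-\gamma s)(1-(1-\gamma)s)} .$$
Put $\gamma=2e^{u/\ell}$. Then, locally uniformly in $u$,
$$\frac{B_{\ell+1}}{\ell\,2^\ell}=\sum_{j=0}^\ell\Bigl(\frac{1-\gamma}2\Bigr)^j\,\frac1\ell\sum_{n=0}^{\ell-j}e^{nu/\ell}\ \longrightarrow\ \frac23\cdot\frac{e^u-1}{u}.$$
The limit vanishes at $u=2\pi i$. By Hurwitz's theorem [16], $B_{\ell+1}$ has a zero $\zeta_\ell=2+O(1/\ell)$ at $a=0$, and hence $|\zeta_\ell|-\operatorname{Re}\zeta_\ell=O(\ell^{-2})$.

Fix a large $\ell$. The same theorem gives a zero $\zeta$ of $B_{\ell+1}$ that tends to $\zeta_\ell$ as $a\to0$. For this zero and small $a$, we have $|z_t(\mathcal X)|\ge1$ and $\|z_t\|-|z_t(\mathcal X)|\le a^2(|\zeta|-\operatorname{Re}\zeta)$. Normalizing each $z_t$ and using (1), we get
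$$\limsup_{a\to0}\ \delta\log(1/\rho)\le\ell\,(|\zeta_\ell|-\operatorname{Re}\zeta_\ell)=O(1/\ell).$$
Letting $\ell\to\infty$ proves the claim. ∎
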